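# Byzantine Resilient (1+ε)-Approximate Clustering with Optimal One-Round Communication in High Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study one-round $k$-medians and $k$-means clustering of $n$ points in $\{0,\dots,\Delta\}^d$ stored on $m$ machines, up to $t$ of which are Byzantine. For every assignment that places each point on at least $r\ge 2t+1$ machines, we give a public-coin protocol that finds a $(1+\varepsilon)$-approximate solution with probability $0.9$. The fusion center holds no data. Each machine sends $O\big(kd(\log\Delta+1/\varepsilon)/(r-2t)\big)$ bits in expectation, plus $k\cdot\mathrm{poly}(1/\varepsilon,\log(nmd\Delta))$ bits. For $k\ge2$ and sufficiently large $n$, $d$ and $\Delta$, we prove that the first term is necessary on a class of assignments that includes fractional repetition with at least two large blocks. This determines the optimal message length in high dimension up to a constant factor. The earlier deterministic protocols of Bulusu et al. have factors $3(1+\delta)$ and $10(1+\delta)$ and give the fusion center the whole dataset.**

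## I. Introduction

In distributed clustering, machines summarize their local points and a fusion center (FC) turns the summaries into $k$ centers. A Byzantine machine can invent a distant cluster or conceal a real one, and either action can make the result arbitrarily bad. Storing every point on several machines gives the FC a way to defend itself.

Gandikota, Mazumdar and Rawat [2] used such redundancy against stragglers. Bulusu, Gandikota, Mazumdar, Rawat and Varshney [1] carried it over to Byzantines. They assume a $(t,\delta)$-resilient assignment, in which any $m-t$ machines cover all points equally up to a factor $1+\delta$. Each machine sends $k$ centers, and the FC checks them against its own copy of the dataset. Their Theorems III.4 and III.5 give the factors $3(1+\delta)$ for $k$-medians and $10(1+\delta)$ for $k$-means. They leave open how to reduce the communication. The extended version [3] treats both kinds of fault and also obtains constant factors. The fault tolerant coresets of [4] address a different problem, in which a bounded number of entries of a finished coreset are corrupted.

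Without faults, communication can be reduced by quantizing coresets [5]. The interactive protocol of [6] builds a coreset with $\tilde O(mk+dk/\varepsilon^4+dk\log(n\Delta))$ bits in total. With faults, the problem of computing a *sum* is well understood. Replication $2t+1$ is needed [7], and with replication $r$ the best linear code sends a $1/(r-2t)$ fraction of a vector per machine [8].

These tools suggest two routes to the factor $1+\varepsilon$. If the machines form groups with identical data, each group can encode a common coreset. If the machines know the assignment, they can apply the code of [8] to a linear sketch such as that of [9]. Both routes pay for an entire $d$-dimensional coreset or sketch. We show that $O(k(\log\Delta+1/\varepsilon))$ bits per dimension, divided among $r-2t$ machines, are enough on every assignment, and that this amount cannot be reduced in general.

### A. Our Results

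Let the data lie in $\{0,\dots,\Delta\}^d$ and put $\ell=\lceil\log(2nmd\Delta/\varepsilon)\rceil$. The following hold for both objectives.

- **Upper bound (Theorem III.9).** If every point has at least $r\ge2t+1$ copies, an FC without data finds a $(1+\varepsilon)$-approximation in one round with probability $0.9$. The expected message length is
$$O\left(\frac{kd(\log\Delta+1/\varepsilon)}{r-2t}+\frac{k\ell^4}{\varepsilon^7}\right)\text{ bits}.\tag{1}$$
No party needs to know the assignment matrix. The adversary may see the data and all random coins.
- **Comparison at equal message length (Corollary III.10).** Take a $(t,\delta)$-resilient assignment with $\delta\le1/2$ and at most $m-t$ copies per point. If $t/\delta$ and $d$ are large enough, messages as long as $k$ data points give the factor $1+O(\delta/(t\log\Delta))$.
- **Lower bound (Theorem IV.2).** For $k\ge2$ and large enough $n,d,\Delta$, an FC without data needs $2t+1$ copies. The first term of (1) is also necessary whenever some $r$ machines are the only holders of $k/\varepsilon$ points and all miss $k$ other points.

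Unlike the protocols of [1], ours is randomized and assumes integer coordinates. In low dimension the second term of (1) dominates. The approximation guarantee still holds there, but the messages can be longer than those of [1], and we do not claim that their length is optimal.

Several ingredients are borrowed. The radii in our analysis and their greedy packing are due to Mettu and Plaxton [10], and their sum was related to clustering cost in [11]. Our selection rule draws on minimum-label facility selection [12], random shifts [13] and coordinated sampling [14]. Subtracting the cost of a nearby representative is a device of [15]. Decoding a quantized vector from a nearby one follows [16], and estimating a centroid from $O(1/\varepsilon)$ samples goes back to [17]. Our contribution is a summary that overlapping machines can encode consistently, although none of them knows the global cost scale or which of its points matter globally.

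### B. Outline and Notation

Section II describes the model. Section III gives the protocol, Section IV the lower bound, and Section V some open questions. The longer proofs are in the Appendix.

*Notation:* We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $a_+=\max(a,0)$. Logarithms are binary. The exponent $z$ is $1$ for $k$-medians and $2$ for $k$-means.

## II. System Model

The dataset is $P=(p_1,\dots,p_n)$ with $p_j\in\{0,\dots,\Delta\}^d$, where $\Delta\ge2$ and $n\ge k$. Points may repeat. Define
$$\mathrm{cost}(P,C)=\sum_j\min_{c\in C}\|p_j-c\|^z,$$
and define the cost of a weighted set analogously. Fix an optimal set $C^*\subset[0,\Delta]^d$ of at most $k$ centers, with cost $\mathrm{OPT}$.

**Definition II.1.** A set $C\subset\mathbb R^d$ of at most $k$ centers is *$\alpha$-approximate* if $\mathrm{cost}(P,C)\le\alpha\,\mathrm{OPT}$.

Machine $W_i$ holds the pairs $(j,p_j)$ for $j$ in a set $J_i\subseteq[n]$, and $P_i$ denotes these points. All parties know the numerical parameters and share random coins that are independent of $P$. Each machine sends one self-delimiting message to the FC. The adversary sees $P$, the coins and all the messages, and then replaces the messages of at most $t$ machines. The FC has no other information about $P$.

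**Problem Statement:** Find a $(1+\varepsilon)$-approximate solution with probability at least $0.9$, for every dataset and every adversary, while minimizing the largest expected message length of an honest machine.

## III. Byzantine-resilient Clustering

The FC first recovers low-dimensional *labels* of a weighted sample and clusters the labels. It then lifts the centers to $\mathbb R^d$ using coarse roundings of far fewer points. Each machine sends enough to cover whatever the FC may need from it.

The FC uses a deterministic $\alpha$-approximation algorithm $\mathcal A$ for weighted clustering, where $\alpha\ge1$ is a constant. The exact solver assumed in [1] has $\alpha=1$. In the lemmas, $\varepsilon$ is below a sufficiently small constant depending on $\alpha$.

### A. Byzantine-resilient Data Assignment

**Property III.1 ($r$-fold replication).** Every $j\in[n]$ belongs to at least $r$ of the sets $J_i$, and $L:=r-2t\ge1$.

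A *record* of $j$ is a named bit string of known length $b$, determined by its name, $p_j$ and the coins. View it as a polynomial of degree less than $L$ over $\mathbb F_{2^g}$, where $g=\max(\lceil b/L\rceil,\lceil\log m\rceil)$. Give the machines distinct field elements. A machine *shares* a record by sending its name and the value of the polynomial at the machine's element. The FC keeps one value per name from each machine. It accepts a polynomial that agrees with at least $L+t$ of them.

**Lemma III.2.** *Every accepted record is correct. A record of $j$ shared by all honest holders of $j$ is accepted.*

*Proof.* An accepted polynomial agrees with $L$ honest values, which determine it. In the second case there are at least $r-t=L+t$ correct values and at most $t$ wrong ones, so Reed–Solomon unique decoding finds the polynomial. □

A *rounding of $p_j$ at level* $a\in\{0,\dots,\lceil\log\Delta\rceil\}$ moves each coordinate at random to an adjacent multiple of $2^a$, preserving its expectation. Level $0$ is exact. For a *tolerance* $\tau>0$, use the largest level with $2^a\sqrt d\le\tau$, or level $0$ if there is none. The rounding is then within $\tau$ of $p_j$.

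**Lemma III.3.** *A rounding has a check string of $O(d)$ bits, depending only on the rounding and its level, with the following property. A rounding with tolerance $\tau$ can be recovered from its check string and any vector within $2\tau$ of $p_j$. If $\tau\ge2\Delta\sqrt d$, no such vector is needed. Encoding and decoding take polynomial time.*

### B. Selection of Points

Let $G$ be a public $d'\times d$ matrix of independent signs, with $d'=\Theta(\ell/\varepsilon^2)$. Put $\Pi=(1+\varepsilon/2)G/\sqrt{d'}$. The label of $j$ is $x_j=\Pi p_j$. It is stored as the integer vector $Gp_j$, a record of $O(\ell^2/\varepsilon^2)$ bits. By the Johnson–Lindenstrauss lemma for sign matrices [18], with probability at least $0.99$,
$$\|p-p'\|\le\|\Pi p-\Pi p'\|\le(1+\varepsilon)\|p-p'\|\quad\text{for all }p,p'\in P\cup C^*.\tag{2}$$

Let $\theta_{\min}$ be the largest power of two that is at most $\varepsilon/k$. A *scale* is a power of two $\theta\ge\theta_{\min}$. Let $\theta_{\max}$ be the smallest scale above $nd\Delta^2$, and let $\mathcal S$ be the set of the $O(\ell)$ scales up to $\theta_{\max}$.

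Take $R=\Theta(\ell)$ divisible by $4$ and $\Lambda=\Theta(\ell^2/\varepsilon^4)$, with sufficiently large constants. Each index $j$ has public independent *tags* $u_j^0,\dots,u_j^R,v_j,v'_j$, uniform on $(0,1]$. For $j\in Q\subseteq[n]$, define
$$h^b_{Q,\theta}(j)=\min_{j'\in Q}\left\{\|x_j-x_{j'}\|+\theta\,(u^b_{j'})^{1/z}\right\}.\tag{3}$$
Note that $h^b_{Q,\theta}(j)\le\theta(u_j^b)^{1/z}\le\theta$. Let $\tilde\rho_{Q,\theta}(j)$ be the $(R/4)$-th largest of these values over $b=1,\dots,R$. Put
$$q_{Q,\theta}(j)=\min\{1,\Lambda(\tilde\rho_{Q,\theta}(j)/\theta)^z\}.$$
The *selected sets* are
$$\begin{aligned}
N^b_\theta(Q)&=\{j\in Q:u^b_j\le(h^b_{Q,\theta}(j)/\theta)^z\},&
S_\theta(Q)&=\{j\in Q:v_j\le q_{Q,\theta}(j)\},\\
T_\theta(Q)&=\{j\in Q:v_j\le(h^0_{Q,\theta}(j)/\theta)^z\},&
S'_\theta(Q)&=\{j\in Q:v'_j\le q_{Q,\theta}(j)\}.
\end{aligned}$$
Members of the samples $S_\theta,S'_\theta$ have weight $w_j=1/q_{Q,\theta}(j)$. For a sample $S$, we write $\mathrm{cost}(S,\cdot)$ for the weighted cost of its points and $\mathrm{cost}(\Pi S,\cdot)$ for that of its labels.

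The first lemma shows that a globally selected point is selected by all of its holders, and that extra genuine points do no harm.

**Lemma III.4.** *(a) Let $Q'\subseteq Q$ and $\theta'\le\theta$. A member of $Q'$ that lies in a selected set for $(Q,\theta)$ lies in the corresponding set for $(Q',\theta')$.*

*(b) Every minimizer in (3) belongs to $N^b_\theta(Q)$. Hence, if $N^b_\theta([n])\subseteq V\subseteq[n]$, then $h^b_{V,\theta}=h^b_{[n],\theta}$ on $V$.*

*Proof.* The quantity $h^b_{Q,\theta}(j)/\theta$ cannot decrease when $Q$ or $\theta$ shrinks, which gives (a). If a minimizer $j'$ is not in $N^b_\theta(Q)$, then some $j''$ satisfies $\|x_{j'}-x_{j''}\|+\theta(u^b_{j''})^{1/z}<\theta(u^b_{j'})^{1/z}$. By the triangle inequality, $j''$ is strictly better than $j'$ in (3), a contradiction. □

For given $Q$ and $\theta$, define the radius $\rho_j\in(0,\theta]$ of $j\in Q$, following [10], by
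$$\Psi_j(\rho_j)=\theta^z,\qquad\text{where }\Psi_j(a)=\sum_{j'\in Q}(a-\|x_j-x_{j'}\|)_+^z.$$
Let $B(j,a)=\{j'\in Q:\|x_j-x_{j'}\|\le a\}$. We drop the subscripts $Q,\theta$ when they are fixed.

**Lemma III.5.** *Fix $\Pi$, $Q$ and $\theta$.*

1. *$|\rho_j-\rho_{j'}|\le\|x_j-x_{j'}\|$, $\ |B(j,\rho_j)|\ge(\theta/\rho_j)^z$, and $|B(j,\rho_j/2)|\le(2\theta/\rho_j)^z$.*
2. *For any $k$ centers $C\subset\mathbb R^{d'}$, $\ \sum_{j\in Q}\rho_j^z\le15\,\mathrm{cost}((x_j)_{j\in Q},C)+6k\theta^z$.*
3. *$\Pr[h^b(j)>\rho_j/2]\ge1/2$, and $\Pr[h^b(j)>\beta\rho_j]\le e^{-\beta^z}$ for $\beta\ge1$. In particular, $\mathbb E[h^b(j)^z]\le2\rho_j^z$.*
4. *The index $j$ lies in each of $N^b$ and $T$ with probability at most $2(\rho_j/\theta)^z$. It lies in each of $S$ and $S'$ with probability at most $8\Lambda(\rho_j/\theta)^z$.*

Since $e^{-2}<1/4<1/2$, part 3 and Hoeffding's inequality show that, with probability at least $0.99$,
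$$\rho_j/2\le\tilde\rho(j)\le2\rho_j\quad\text{for }Q=[n],\text{ all }j\text{ and all }\theta\in\mathcal S.\tag{4}$$

**Lemma III.6.** *Fix $\Pi,u^1,\dots,u^R$ satisfying (2) and (4). Fix $\theta\in\mathcal S$, and let $S$ be $S_\theta([n])$ or $S'_\theta([n])$. With probability at least $1-0.01/(|\mathcal S|+1)$, the set $S$ is nonempty and*
$$|\mathrm{cost}(S,C)-\mathrm{cost}(P,C)|=O(\varepsilon)\big(\mathrm{cost}(P,C)+k\theta^z\big),\tag{5}$$
$$w\big(S\cap B(j,\rho_j/2)\big)\le2(2\theta/\rho_j)^z\tag{6}$$
*hold for all sets $C\subset[0,\Delta]^d$ of at most $k$ centers and all $j$.*

### C. Byzantine-Resilient Distributed k-medians and k-means Clustering

The coins specify two families of roundings. Each family has one independent rounding per point and level. Let $y_j(\theta)$ be the rounding of $p_j$ from the first family with tolerance $\theta(u_j^0)^{1/z}$. Let $y'_j(\theta)$ be the rounding from the second family with tolerance $\theta v_j^{1/z}$. A check string is a record named by the index, the family and the level.

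**Algorithm 1** Honest machine $W_i$ with $J_i\neq\emptyset$

1. Use a deterministic constant-factor algorithm, such as [20], to find $U_i$ with $\Omega(\mathrm{OPT}(P_i))\le U_i\le\mathrm{OPT}(P_i)$.
2. Let $\theta_i$ be the largest scale with $k\theta_i^z\le\varepsilon U_i$, or $\theta_{\min}$ if there is none.
3. Share the labels of $S_{\theta_i}(J_i)\cup S'_{\theta_i}(J_i)\cup\bigcup_{b=0}^R N^b_{\theta_i}(J_i)$.
4. For every scale $\theta\ge\theta_i$, share the check strings of $y_j(\theta)$ for $j\in N^0_\theta(J_i)$ and of $y'_j(\theta)$ for $j\in T_\theta(J_i)$. Send each distinct record only once.

**Algorithm 2** Fusion center

1. Let $V$ be the set of indices with accepted labels. Use $Q=V$ below.
2. Scan $\mathcal S$ downward. At scale $\theta$, let $Z(\theta)$ be the cost that $\mathcal A$ achieves on $\Pi S'_\theta$. Stop at the first $\theta$ with $Z(\theta)\ge k\theta^z/(8\varepsilon)$, or at $\theta_{\min}$.
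3. Decode $y_j(\theta)$ for $j\in N^0_\theta$, working down from larger scales. If $\theta=\theta_{\min}$ and these vectors take at most $k$ values, **return** those values.
4. Let $S=S_\theta$. Run $\mathcal A$ on $\Pi S$, obtaining centers $C'=\{c'_s\}$ and nonempty clusters $S^s$.
5. For $j\in S$, put $h_j=h^0(j)$ and $\pi_j=(h_j/\theta)^z$. Let $\bar y_j=y_{j'}(\theta)$, where $j'$ is the first minimizer defining $h^0(j)$. If $\pi_j/2<v_j\le\pi_j$, decode $y'_j(\theta)$ from $\bar y_j$ and set
$$\hat p_j=\bar y_j+\frac{2q(j)}{\pi_j}\big(y'_j(\theta)-\bar y_j\big).$$
Otherwise set $\hat p_j=\bar y_j$.
6. For $j\in S^s$, put $\beta_j=\max\{\|x_j-c'_s\|,\tilde\rho(j)/8\}$ and $\omega_j=w_j\beta_j^{z-2}$. Let $\hat c_s$ be the $\omega$-weighted mean of the $\hat p_j$ over $S^s$.
7. **Return** $\hat C$, the projections of the $\hat c_s$ onto $[0,\Delta]^d$.

If a step cannot be carried out, the FC returns arbitrary centers. For $k$-medians, Step 6 is a regularized step of Weiszfeld's classical iteration.

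The *ideal execution* is Algorithm 2 with $Q=[n]$ and all roundings supplied directly. It does not depend on the adversary. Let $\mathcal E$ be the event that (2) and (4) hold and that the conclusion of Lemma III.6 holds for every $S'_\theta([n])$ with $\theta\in\mathcal S$, as well as for $S_\theta([n])$ at the ideal stopping scale. The scan does not use the tags $v_j$, so $\Pr[\mathcal E]\ge0.97$.

**Lemma III.7.** *On $\mathcal E$, Algorithm 2 has the same output as the ideal execution, whatever the Byzantines send. Either it returns a solution of cost zero in Step 3, or its scale satisfies $k\theta^z=O(\varepsilon)\,\mathrm{OPT}$.*

**Lemma III.8.** *Conditioned on $\mathcal E$, with probability at least $0.98$, Steps 4–7 of the ideal execution give*
$$\mathrm{cost}(S,\hat C)\le\mathrm{cost}(\Pi S,C')+O(k\theta^z).$$

These lemmas lead to the main result.

**Theorem III.9.** *Let $z\in\{1,2\}$ and $\varepsilon\in(0,1]$, and let the assignment satisfy Property III.1. Run Algorithms 1 and 2 with a sufficiently small constant multiple of $\varepsilon$. For every dataset in $\{0,\dots,\Delta\}^d$, with probability at least $0.9$ over the public coins, the output is $\alpha(1+\varepsilon)$-approximate simultaneously for all behaviors of at most $t$ Byzantines. The expected length of each honest message is bounded by (1). Apart from $O(\ell)$ calls to $\mathcal A$, the expected number of arithmetic operations is polynomial.*

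An assignment is $(t,\delta)$-resilient in the sense of [1] if there is a number $\gamma>0$ such that every set of $m-t$ machines holds between $\gamma$ and $(1+\delta)\gamma$ copies of every point.

**Corollary III.10.** *Consider a $(t,\delta)$-resilient assignment with $t\ge1$, and let $\alpha=1$.*

*(a) If $\delta<1$ and $m\ge3t$, then Theorem III.9 applies.*

*(b) Suppose that $\delta\le1/2$ and no point has more than $m-t$ copies. There is an absolute constant $c$ with the following property. Put $\varepsilon=c\delta/(t\log\Delta)$. If $t/\delta\ge c$ and $d\ge c\ell^4/\varepsilon^7$, then the factor $1+\varepsilon$ is achieved with at most $kd\log\Delta$ expected bits per machine.*

*Proof.* Consider a point with $a\le m-t$ copies. One set of $m-t$ machines holds all of them, and another holds $(a-t)_+$. Hence $a\le(1+\delta)(a-t)$, that is, $a\ge t(1+1/\delta)$. In (a), every point therefore has more than $2t$ copies. In (b), $r-2t\ge t/(2\delta)$, and each term of (1) is at most $\frac12kd\log\Delta$ for large $c$. □

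If $s$ further machines may be silent and $r>2t+s$, take $L=r-2t-s$. At least $L+t$ honest values still arrive in Lemma III.2, so Theorem III.9 holds with this denominator.

## IV. Lower Bounds on Redundancy and Communication

The lower bound allows arbitrary encodings, private coins and knowledge of the assignment. It starts from a probabilistic form of the Singleton argument that [8] uses for linear codes.

Let $H$ be a set of $r$ machines. Consider a random dataset with three parts: a part $X$ held only inside $H$, an independent part $Y$ held only outside $H$, and a fixed remainder. Choose $H_0\subseteq H$ of size $(r-2t)_+$. Let $\mathcal M$ consist of the public coins and the honest messages of $H_0$. Let $X'$ be a conditionally independent copy of $X$ given $\mathcal M$, drawn independently of $Y$.

**Lemma IV.1.** *If a protocol solves the problem of Section II, there is a random output that, with probability at least $0.8$, is $(1+\varepsilon)$-approximate for both $(X,Y)$ and $(X',Y)$. If every expected message length is at most $b$, then $I(X;\mathcal M)\le(r-2t)_+\,b$.*

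**Theorem IV.2.** *There is an absolute constant $c_1$ such that the following holds. Let $z\in\{1,2\}$, $k\ge2$, $\varepsilon\in(0,1]$, $\Delta\ge220$, $d\ge c_1\varepsilon^{-2}\log(2k/\varepsilon)$ and $n\ge c_1k^2/\varepsilon^3$.*

*(a) If some point has at most $2t$ copies, no protocol solves the problem of Section II.*

*(b) Suppose that a set $H$ of $r>2t$ machines contains all the holders of at least $k/\varepsilon$ points, and contains no holder of at least $k$ other points. Then every protocol for that problem has a dataset and a machine with expected message length*
$$\Omega\left(\frac{kd(\log\Delta+1/\varepsilon)}{r-2t}\right).$$

The hypothesis of (b) holds for fractional repetition with at least two blocks, each with $r$ machines and at least $k/\varepsilon$ points. By the pigeonhole principle, it also holds for every assignment with exactly $r$ copies per point, load at most $n/(2r)$, and $n\ge\binom mr k/\varepsilon$. When, in addition, $d\ge(r-2t)\ell^4/\varepsilon^6$, Theorems III.9 and IV.2 match up to an absolute constant.

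## V. Conclusion

With $2t+1$ copies of each point and public coins, an FC without data can cluster integer data within a factor $1+\varepsilon$ in one round, however the copies are placed. In high dimension, further copies shorten the messages in proportion to $r-2t$, and the dependence on $k$, $d$, $\Delta$, $\varepsilon$ and $r-2t$ is optimal in the range of Theorem IV.2.

We have not optimized the second term of (1), and the optimal length in low dimension remains open. We also do not know whether a deterministic protocol can achieve the first term on every assignment.

## References

[1] S. Bulusu, V. Gandikota, A. Mazumdar, A. S. Rawat, and P. K. Varshney, "Byzantine resilient distributed clustering with redundant data assignment," in *ISIT*, 2021.

[2] V. Gandikota, A. Mazumdar, and A. S. Rawat, "Reliable distributed clustering with redundant data assignment," in *ISIT*, 2020.

[3] S. Bulusu, V. Gandikota, A. Mazumdar, A. S. Rawat, and P. K. Varshney, "Robust distributed clustering with redundant data assignment," mazumdar.ucsd.edu/Byzantine_Clustering_v2.pdf.

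[4] M. Prabhu, C. Schwiegelshohn, and S. Shyam, "Fault tolerant coresets," arXiv:2611.17574, 2026.

[5] X. Zhu, Y. Tian, L. Huang, and Z. Huang, "Space complexity of Euclidean clustering," arXiv:2403.02971, 2024.

[6] V. Cohen-Addad, L. Wang, D. P. Woodruff, and S. Zhou, "Distributed algorithms for Euclidean clustering," arXiv:2603.08615, 2026.

[7] L. Chen, H. Wang, Z. Charles, and D. Papailiopoulos, "DRACO: Byzantine-resilient distributed training via redundant gradients," in *ICML*, 2018.

[8] T. Jahani-Nezhad and M. A. Maddah-Ali, "Optimal communication-computation trade-off in heterogeneous gradient coding," arXiv:2103.01589, 2021.

[9] V. Braverman, G. Frahling, H. Lang, C. Sohler, and L. F. Yang, "Clustering high dimensional dynamic data streams," in *ICML*, 2017.

[10] R. R. Mettu and C. G. Plaxton, "The online median problem," *SIAM J. Comput.*, vol. 32, 2003.

[11] M. Bădoiu, A. Czumaj, P. Indyk, and C. Sohler, "Facility location in sublinear time," in *ICALP*, 2005.

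[12] A. Czumaj, G. Gao, S. H.-C. Jiang, R. Krauthgamer, and P. Veselý, "Fully scalable MPC algorithms for clustering in high dimension," arXiv:2307.07848, 2023.

[13] G. L. Miller, R. Peng, and S. C. Xu, "Parallel graph decompositions using random shifts," in *SPAA*, 2013.

[14] E. Cohen, "Size-estimation framework with applications to transitive closure and reachability," *J. Comput. Syst. Sci.*, vol. 55, 1997.

[15] D. Feldman and M. Langberg, "A unified framework for approximating and clustering data," in *STOC*, 2011.

[16] P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos, and D. Alistarh, "New bounds for distributed mean estimation and variance reduction," in *ICLR*, 2021.

[17] M. Inaba, N. Katoh, and H. Imai, "Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering," in *SoCG*, 1994.

[18] D. Achlioptas, "Database-friendly random projections: Johnson–Lindenstrauss with binary coins," *J. Comput. Syst. Sci.*, vol. 66, 2003.

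[19] S. Narayanan and J. Nelson, "Optimal terminal dimensionality reduction in Euclidean space," in *STOC*, 2019.

[20] K. Jain and V. V. Vazirani, "Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation," *J. ACM*, vol. 48, 2001.

## VI. Appendix

### A. Missing Proofs from Section III-A

*Proof of Lemma III.3.* We first show that $O(\eta^{1/4}d)$ check bits suffice to correct $\eta d$ errors in a binary string of length $d$. If $\eta>1/16$, send the string. If $\eta d<1$, send nothing.

Otherwise, cut the string into blocks of $g=\lceil\log d\rceil$ bits, padding the last. Color $\{0,1\}^g$ greedily so that distinct words within Hamming distance $2\lfloor\sqrt\eta g\rfloor$ have different colors. One color suffices if $\sqrt\eta g<1$. In general, $2^{H_2(2\sqrt\eta)g}$ colors suffice, where $H_2$ is the binary entropy. So a color takes $O(\eta^{1/4}g)$ bits.

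Send the color of each block. Exhaustive search then corrects every block with at most $\sqrt\eta g$ errors, which leaves at most $\lfloor\sqrt\eta d/g\rfloor$ wrong blocks. A Reed–Solomon syndrome over $\mathbb F_{2^g}$ with twice that many symbols corrects the rest. All steps take polynomial time.

Now let $2^ay$ be the rounding, where $a$ is its level and $y\in\{0,\dots,\Delta\}^d$. If $a$ is not the top level, then $2\tau<4\cdot2^a\sqrt d$. If it is the top level, which is the case when $\tau\ge2\Delta\sqrt d$, then the origin is within $2^a\sqrt d$ of $p_j$. In both cases the decoder knows a vector $\tilde y$ with $\|y-\tilde y\|\le5\sqrt d$.

Recover the binary digits of $y$ starting from the least significant. Given $y\bmod2^i$, guess each coordinate to be the integer in its residue class nearest to the corresponding coordinate of $\tilde y$. A wrong guess requires a coordinate error of at least $2^{i-1}$, so at most $100\cdot4^{-i}d$ guesses are wrong. Protect the $i$-th digits with the code above for $\eta=100\cdot4^{-i}$. The lengths sum to $O(d)$. □

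### B. Missing Proofs from Section III-B

*Proof of Lemma III.5.* (1) The triangle inequality gives $\Psi_{j'}(\rho_j+\|x_j-x_{j'}\|)\ge\Psi_j(\rho_j)$, which proves the first claim. The other two follow from
$$|B(j,\rho_j/2)|\,(\rho_j/2)^z\le\Psi_j(\rho_j)\le|B(j,\rho_j)|\,\rho_j^z.$$

(2) Consider a cluster of $C$ with center $c$, $N$ points and cost $Na^z$. At least $N/2$ of its points are within $2a$ of $c$. Each of its members therefore satisfies
$$\rho_j\le\|x_j-c\|+2a+\theta(2/N)^{1/z}.$$
Hence $\rho_j^z\le3(\|x_j-c\|^z+4a^z+2\theta^z/N)$. Sum over $j$ and over the clusters.

(3) We have $h^b(j)\le a$ exactly when $u^b_{j'}\le(a-\|x_j-x_{j'}\|)_+^z/\theta^z$ for some $j'$. Therefore
$$1-\Psi_j(a)/\theta^z\le\Pr[h^b(j)>a]\le\exp(-\Psi_j(a)/\theta^z).$$
Now use $\Psi_j(\rho_j/2)\le\theta^z/2$ and $\Psi_j(\beta\rho_j)\ge\beta^z\theta^z$. Integrating the tail bounds the expectation.

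(4) Put $\sigma=(\rho_j/\theta)^z$, and condition on $u^b_j=s\ge\sigma$. Then $\Psi_j(\theta s^{1/z})/\theta^z\ge s/\sigma$, and the term $j'=j$ contributes at most $1$. Membership in $N^b$ requires that no other index give a value below $\theta s^{1/z}$ in (3). This has probability at most $e^{1-s/\sigma}$. Thus
$$\Pr[j\in N^b]\le\sigma+\int_\sigma^\infty e^{1-s/\sigma}\,ds=2\sigma.$$
The remaining claims follow from part 3 and $\tilde\rho(j)^z\le\frac4R\sum_{b=1}^Rh^b(j)^z$. □

*Proof of Lemma III.6.* Indices are sampled independently, and only those with $q(j)<1$ contribute randomness. For them, (4) gives
$$1/q(j)\le(2\theta/\rho_j)^z/\Lambda.\tag{7}$$

*Balls.* Every member of $B(j,\rho_j/2)$ has radius at least $\rho_j/2$. The sampled weight of this ball has mean at most $(2\theta/\rho_j)^z$. By (7), its random summands are at most $4/\Lambda$ times that bound. Bernstein's inequality gives (6) except with probability $ne^{-\Omega(\Lambda)}$.

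*Groups.* Process the indices in nondecreasing order of radius. Make $j$ a *leader* if its label is farther than $2\rho_j$ from those of all earlier leaders. The balls $B(a,\rho_a)$ of the leaders are disjoint. Every $j$ has a leader $a'$ with $\rho_{a'}\le\rho_j$ and $\|x_j-x_{a'}\|\le2\rho_j$. Put $a(j)=a$ if $j$ lies in the ball of a leader $a$, and $a(j)=a'$ otherwise. Then
$$\|x_j-x_{a(j)}\|\le2\rho_j,\qquad\rho_{a(j)}\le2\rho_j.\tag{8}$$
To check this, suppose that $j\in B(a,\rho_a)$ and $\rho_a>2\rho_j$. Then $a'$ precedes $a$ and $\|x_a-x_{a'}\|<2\rho_a$, so $a$ cannot be a leader.

The group $\{j:a(j)=a\}$ has size $n_a\ge(\theta/\rho_a)^z$. By (7) and (8), the random summands of its sampled weight are at most $16n_a/\Lambda$. Except with probability $2ne^{-\Omega(\varepsilon^2\Lambda)}$, every group therefore has sampled weight $(1\pm\varepsilon)n_a$. In particular, $0<w(S)\le2n$ on this event.

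*One set of centers.* Fix $C$. Put $g_j=\min_{c\in C}\|p_j-c\|$ and $K=\mathrm{cost}(P,C)+k\theta^z$. Lemma III.5(2), applied to $\Pi C^*$, gives $\sum_j\rho_j^z=O(K)$. By (2) and (8), $|g_j-g_{a(j)}|\le2\rho_j$. Hence $\sum_jg_{a(j)}^z=O(K)$, and
$$e_j:=g_j^z-g_{a(j)}^z\quad\text{satisfies}\quad|e_j|\le4\rho_j(g_j+\rho_j)^{z-1}.$$

When the group weights are accurate, the sample estimates $\sum_jg_{a(j)}^z$ within $O(\varepsilon K)$. If $g_j>\rho_j/\varepsilon$, then $|e_j|=O(\varepsilon)g_{a(j)}^z$. These terms total $O(\varepsilon K)$ in both $P$ and the weighted sample.

For the remaining indices with $q(j)<1$, (7) gives
$$\frac{|e_j|}{q(j)}=O\left(\frac{\theta^z}{\varepsilon\Lambda}\right),\qquad
\sum_j\frac{e_j^2}{q(j)}=O\left(\frac{\theta^z}{\Lambda}\right)\sum_j(g_j^z+\rho_j^z)=O\left(\frac{\theta^zK}{\Lambda}\right).$$
By Bernstein's inequality, their sampling error exceeds $\varepsilon K$ with probability at most
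$$2e^{-\Omega(\varepsilon^2\Lambda K/\theta^z)}\le2e^{-\Omega(\varepsilon^2\Lambda k)}.$$

*All sets of centers.* By [19], there is a map $f:\mathbb R^d\to\mathbb R^{O(\ell/\varepsilon^2)}$ with
$$\|p-c\|\le\|f(p)-f(c)\|\le(1+\varepsilon)\|p-c\|\quad\text{for all }p\in P,\ c\in\mathbb R^d.$$
Cut the target space into cubes of diameter $\zeta=\varepsilon\theta/n$. The image of $[0,\Delta]^d$ lies within $2\Delta\sqrt d$ of $f(p_1)$, so it meets $2^{O(\ell^2/\varepsilon^2)}$ cubes. Choose one preimage in $[0,\Delta]^d$ for each of them. The choice of $\Lambda$ permits a union bound over all sets of at most $k$ of these representatives.

Replacing arbitrary centers by their representatives changes $g_j$ to a value $\tilde g_j$ with $\tilde g_j\le(1+\varepsilon)g_j+\zeta$ and $g_j\le(1+\varepsilon)\tilde g_j+\zeta$. The costs of $P$ and $S$ thus change by a factor $1\pm O(\varepsilon)$ and an additive term $O(n\zeta^z/\varepsilon^{z-1})=O(\varepsilon\theta^z)$. This proves (5). A large constant in $\Lambda$ gives the stated total failure probability. □

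### C. Missing Proofs from Section III-C

*Proof of Lemma III.7.* Let $\theta_*$ be the largest scale with $k\theta_*^z\le\varepsilon\,\mathrm{OPT}$, or $\theta_{\min}$ if there is none. Then $\theta_*\in\mathcal S$. Since $U_i\le\mathrm{OPT}$, every honest machine has $\theta_i\le\theta_*$.

*The ideal scan stops at some $\theta\ge\theta_*$.* We may assume that $\theta_*>\theta_{\min}$. Take the centers found for $\Pi S'_{\theta_*}$ and move each to the nearest label in this sample. This at most doubles the distance of each sample label to the centers. By (2), the corresponding data points form a center set of cost at most $4Z(\theta_*)$ on $S'_{\theta_*}$. By (5), that cost is at least $\mathrm{OPT}/2$. Hence $Z(\theta_*)\ge\mathrm{OPT}/8\ge k\theta_*^z/(8\varepsilon)$.

*The stopping scale is small.* Comparing with $\Pi C^*$ and using (2) and (5), we get
$$Z(\theta)\le2\alpha\,\mathrm{OPT}+O(\alpha\varepsilon)k\theta^z.$$
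If the stopping inequality holds, it follows that $k\theta^z\le32\alpha\varepsilon\,\mathrm{OPT}$. Otherwise $\theta=\theta_{\min}$ and $k\theta^z\le\varepsilon$. A positive optimum is at least $1/2$, because some cluster contains two distinct integer points. So $k\theta^z=O(\varepsilon)\mathrm{OPT}$ whenever $\mathrm{OPT}>0$.

If $\mathrm{OPT}=0$, the stopping inequality never holds and $\theta=\theta_{\min}<1$. Each $p_j$ is then within $h^0(j)<1$ of a point indexed by $N^0_\theta$, and so coincides with it. The roundings are exact at this scale. Step 3 therefore returns a solution of cost zero.

*The FC reproduces the ideal execution.* All accepted labels are correct. For every scale $\theta\ge\theta_*$, Lemmas III.4(a) and III.2 show that $V$ contains $S_\theta([n])$, $S'_\theta([n])$ and all the $N^b_\theta([n])$. By Lemma III.4(b), the FC computes these sets and the values $h^b,\tilde\rho,q$ on $V$ exactly. The same two lemmas deliver every check string that it needs at these scales.

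We decode $y_j(\theta)$, for $j\in N^0_\theta([n])$, by downward induction on $\theta$. For sufficiently large $\theta$, all tolerances exceed $2\Delta\sqrt d$ and Lemma III.3 applies directly. For the inductive step, let $j'\in N^0_{2\theta}([n])$ attain $h^0_{[n],2\theta}(j)$. Then
$$\|p_j-y_{j'}(2\theta)\|\le\|x_j-x_{j'}\|+2\theta(u^0_{j'})^{1/z}=h^0_{[n],2\theta}(j)\le2\theta(u^0_j)^{1/z}.$$
The right side is twice the tolerance of $y_j(\theta)$, so Lemma III.3 recovers it.

The same computation gives $\|p_j-\bar y_j\|\le h_j$ in Step 5. When $\pi_j/2<v_j\le\pi_j$, the tolerance of $y'_j(\theta)$ lies in $(h_j/2,h_j]$. That rounding is therefore recovered as well. □

*Proof of Lemma III.8.* Let $\mathcal F$ consist of $\Pi$, $u^1,\dots,u^R$, $v'$ and the set $S$. It determines $\theta$, $\mathcal E$, $C'$, and all $\beta_j$ and $\omega_j$. Fix a value of $\mathcal F$ for which $\mathcal E$ holds. The tags $u^0$ and the rounding coins retain their original distributions. The tags $v_j$, $j\in S$, are independent of them and of one another, and $v_j$ is uniform on $(0,q(j)]$. Define
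$$\Gamma_s=\sum_{j\in S^s}\omega_j,\qquad\mu_s=\frac1{\Gamma_s}\sum_{j\in S^s}\omega_jp_j,\qquad D=\sum_s\Gamma_s\|\hat c_s-\mu_s\|^2.$$

*A deterministic bound.* With sums over $S^s$, (2) gives
$$\sum_j\omega_j\|p_j-\mu_s\|^2=\frac1{2\Gamma_s}\sum_{j,j'}\omega_j\omega_{j'}\|p_j-p_{j'}\|^2\le\frac1{2\Gamma_s}\sum_{j,j'}\omega_j\omega_{j'}\|x_j-x_{j'}\|^2\le\sum_j\omega_j\|x_j-c'_s\|^2.$$
Consequently,
$$\sum_j\omega_j\|p_j-\hat c_s\|^2\le\sum_j\omega_j\|x_j-c'_s\|^2+\Gamma_s\|\hat c_s-\mu_s\|^2.\tag{9}$$
For $z=2$ we have $\omega_j=w_j$, so (9) bounds the cost of the cluster.

For $z=1$, combine (9) with $a\le a^2/(2\beta_j)+\beta_j/2$ and $\|x_j-c'_s\|\le\beta_j$ to obtain
$$\sum_jw_j\|p_j-\hat c_s\|\le\sum_jw_j\beta_j+\tfrac12\Gamma_s\|\hat c_s-\mu_s\|^2.$$
If $\beta_j>\|x_j-c'_s\|$, then $\beta_j\le\rho_j/4$ by (4). Among such indices in $S^s$, let $j_0$ have the largest radius. All of them lie in $B(j_0,\rho_{j_0}/2)$, so (6) gives
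$$\sum_jw_j\big(\beta_j-\|x_j-c'_s\|\big)\le\frac{4\theta}{\rho_{j_0}}\cdot\frac{\rho_{j_0}}4=\theta.$$
Projection onto the cube does not increase distances to data points. For both objectives, therefore,
$$\mathrm{cost}(S,\hat C)\le\mathrm{cost}(\Pi S,C')+k\theta^z+D.\tag{10}$$

*The size of $D$.* Let $\mathcal E_0$ be the event that $\pi_j\le q(j)$ for all $j\in S$. Since $\pi_j\le1$, its failure requires $h_j^z>\Lambda\tilde\rho(j)^z\ge\Lambda\rho_j^z/4$ for some $j$. By Lemma III.5(3), this has probability at most $ne^{-\Lambda/4}\le0.01$.

Condition further on $u^0$ satisfying $\mathcal E_0$ and on the first family of roundings. The test in Step 5 succeeds with probability $\pi_j/(2q(j))$. Given $v_j$, the rounding $y'_j(\theta)$ has mean $p_j$. Thus the $\hat p_j$ are independent with means $p_j$. When the test succeeds, $\|y'_j(\theta)-\bar y_j\|\le2h_j$. Hence
$$\mathbb E\|\hat p_j-p_j\|^2\le\mathbb E\|\hat p_j-\bar y_j\|^2\le\frac{2q(j)}{\pi_j}\cdot4h_j^2=8q(j)\theta^zh_j^{2-z}.$$
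Since $\omega_jq(j)=\beta_j^{z-2}$, the conditional expectation of $D$ is at most
$$8\theta^z\sum_s\sum_{j\in S^s}\frac{\omega_j}{\Gamma_s}\left(\frac{h_j}{\beta_j}\right)^{2-z}.$$
For $z=2$ this is at most $8k\theta^z$. For $z=1$, average over $u^0$ and use $\mathbb E h_j\le2\rho_j\le32\beta_j$. In both cases $\mathbb E[D\mathbf 1_{\mathcal E_0}\mid\mathcal F]\le256k\theta^z$. By Markov's inequality, $D\le25600k\theta^z$ with probability at least $0.98$. Substitute this in (10). □

*Proof of Theorem III.9.* *Approximation.* With probability at least $0.95$, both $\mathcal E$ and the conclusion of Lemma III.8 hold. This event does not depend on the adversary. Unless Step 3 returns a solution of cost zero, we have
$$\mathrm{cost}(S,\hat C)\le\alpha(1+\varepsilon)^z\,\mathrm{cost}(S,C^*)+O(k\theta^z).$$
Apply (5) to $\hat C$ and $C^*$, and use $k\theta^z=O(\varepsilon)\mathrm{OPT}$ from Lemma III.7. This gives $\mathrm{cost}(P,\hat C)\le\alpha(1+O(\varepsilon))\mathrm{OPT}$. Rescaling $\varepsilon$ gives the stated factor.

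*Message length.* The scale $\theta_i$ does not depend on the coins, and its definition implies $\mathrm{OPT}(P_i)=O(k\theta_i^z/\varepsilon)$. Apply Lemma III.5(2) to $Q=J_i$ and the image under $\Pi$ of optimal centers for $P_i$. Since $\mathbb E\|\Pi w\|^z\le2^z\|w\|^z$ for every fixed vector $w$, every $\theta\ge\theta_i$ satisfies
$$\mathbb E\sum_{j\in J_i}(\rho_j/\theta)^z=O\left(k+\frac k\varepsilon\cdot\frac{\theta_i}\theta\right).\tag{11}$$

By Lemma III.5(4), the machine shares $O((R+\Lambda)k/\varepsilon)$ labels in expectation. They take $O(k\ell^4/\varepsilon^7)$ bits.

Let $\theta^+$ be the smallest scale that is at least $\theta_i/\varepsilon$. Summing (11), the scales in $[\theta_i,\theta^+)$ contribute $O(k\log(1/\varepsilon)+k/\varepsilon)$ check strings in expectation. By Lemma III.4(a), the scales $\theta\ge\theta^+$ involve only indices in $N^0_{\theta^+}(J_i)\cup T_{\theta^+}(J_i)$. This set has expected size $O(k)$, and each index has only $O(\log\Delta)$ distinct check strings. The expected total is therefore $O(k(\log\Delta+1/\varepsilon))$ check strings. Sharing one takes $O(d/L+\ell)$ bits, including its name. This proves (1).

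*Running time.* Once $\theta$ exceeds $2\Delta\sqrt d$ divided by the smallest tag, all roundings are at the top level and larger scales produce no new records. So $O(\ell)$ scales are processed in expectation. Each takes polynomial time apart from the calls to $\mathcal A$. □

### D. Missing Proofs from Section IV

*Proof of Lemma IV.1.* Split $H\setminus H_0$ into sets $H_1,H_2$ of size at most $t$. Given $\mathcal M$, draw $X'$ together with honest messages of $H$ for it. Form a transcript in which

- $H_0$ sends its common messages;
- $H_1$ sends its messages for $X$;
- $H_2$ sends its messages for $X'$;
- all other machines send their messages for $Y$.

This is an execution on $(X,Y)$ in which $H_2$ is Byzantine and samples its messages from $\mathcal M$. By symmetry, it is also an execution on $(X',Y)$ in which $H_1$ is Byzantine. A union bound gives the first claim.

The coins are independent of $X$. Hence $I(X;\mathcal M)$ is at most the entropy of the messages of $H_0$ given the coins. That entropy is at most their expected total length. □

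*Proof of Theorem IV.2.* (a) Let $H$ be the holders of the point in question. Place the other points at exactly $k-1$ fixed locations, and let this point $X$ be uniform on two further locations. The optimum is zero, so a common approximate solution forces $X=X'$. But $H_0$ is empty, so $X$ and $X'$ are independent and agree with probability $1/2$. This contradicts Lemma IV.1.

(b) We construct two distributions and bound $I(X;\mathcal M)$ from below for each.

*The term $\log\Delta$.* Take $k-1$ disjoint sets of nonzero grid points, each of size at least $\Delta^{d/2}$. Let $X$ consist of one independent uniform point from each set, and put all other points at the origin. Again a common approximate solution forces $X=X'$, so $\Pr[X=X']\ge0.8$. Fano's inequality gives
$$I(X;\mathcal M)\ge0.4(k-1)d\log\Delta-1.$$
This proves (b) when $\varepsilon>c:=10^{-6}$. From now on let $\varepsilon\le c$.

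*The instance for the term $1/\varepsilon$.* Put $g=\lfloor k/2\rfloor$ and $M=\lfloor c/\varepsilon\rfloor$. Use three disjoint blocks of $d_0$ coordinates, where $d_0\in(d/6,d/3]$ is a power of two. Measure lengths in units of $\sqrt{d_0}$.

- In the first block, choose *hubs* $o_1,\dots,o_{k-g}\in\{0,200\}^{d_0}$ at pairwise distance at least $100$. They exist by the Gilbert–Varshamov bound for relative distance $1/4$.
- In the second block, let $f_1,\dots,f_M$ be distinct rows of a Hadamard matrix multiplied by $20$. They are orthogonal and have length $20$.
- In the third block, let $\xi_{i,s}$, for $i\in[g]$ and $s\in[M]$, be independent uniform sign vectors. They have length $1$.

The part $X$ consists of two copies of each point $a_{i,s}=o_i+f_s+\xi_{i,s}$. The part $Y$ consists of the points $b_i=o_i+f_{s_i}$, where $s_1,\dots,s_g$ are independent and uniform in $[M]$. These parts have at most $k/\varepsilon$ and $k$ points, respectively, so they can be placed as Lemma IV.1 requires. All remaining points are fixed at the hubs, with at least $129^2k/\varepsilon^3$ at each. A translation puts the instance in $\{0,\dots,220\}^d$.

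Call $X$ *typical* if $|\langle\xi_{i,s},\xi_{i,s'}\rangle|\le1/M$ for all $i$ and $s\ne s'$. By Hoeffding's inequality, this fails with probability at most $2gM^2e^{-d_0/(2M^2)}\le0.01$.

Put $\kappa=\sqrt{401}$. The hubs alone have cost $\Phi=g(2M\kappa^z+20^z)\le1202gM$. Define
$$\phi_i(y)=2\|a_{i,s_i}-y\|^z+\|b_i-y\|^z.$$
Let $\lambda=1$ for $z=1$ and $\lambda=2/3$ for $z=2$. The minimum of $\phi_i$ is $\lambda$, attained at $y_i^*=b_i+\lambda\xi_{i,s_i}$, and
$$\phi_i(y)\ge\lambda+\|y-y_i^*\|^z.$$
With $\sigma=2\kappa^z+20^z-\lambda$, the hubs together with the $y_i^*$ show that $\mathrm{OPT}\le\Phi-g\sigma$.

*Approximate solutions reveal the signs.* Let $X$ be typical and let $C$ be $(1+\varepsilon)$-approximate. Its cost is at most $2\Phi\le k/\varepsilon$, so every hub has a center within $\varepsilon/129$. Move the nearest center of each hub onto that hub. The resulting set $\bar C$ depends only on $C$. The cost of each of the at most $3gM$ non-hub points rises by at most $43\varepsilon/129$. Therefore
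$$\mathrm{cost}(P,\bar C)\le\Phi-g\sigma+1203cg.\tag{12}$$

There are at most $g$ non-hub centers. Say that such a center $y$ *serves* a point if it is the point's nearest center, under a fixed rule for ties, and is strictly closer than the point's hub. Its *saving* is the total reduction in cost, relative to the hubs, of the points it serves. It can serve points of only one hub $o_i$, since it must lie within $2\kappa<41$ of that hub.

By typicality, the Gram matrix of the vectors $a_{i,s}-o_i$ has norm at most $\kappa^2+1$. For nonempty $I\subseteq[M]$, completing the square gives
$$\sum_{s\in I}\big(\kappa^2-\|a_{i,s}-y\|^2\big)\le\frac1{|I|}\Big\|\sum_{s\in I}(a_{i,s}-o_i)\Big\|^2\le\kappa^2+1.$$
Also, $\kappa-u\le(\kappa^2-u^2)/\kappa$ for $0\le u\le\kappa$. For both objectives, $y$ therefore saves at most $2\kappa^z+2$ on the points of $X$. There are now two cases.

- If $y$ does not serve $b_i$, or if $\|y-b_i\|\ge4$, it saves at most $20^z-4$ on $b_i$. Its saving is at most $\sigma-1$.
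- Otherwise, every $a_{i,s}$ with $s\ne s_i$ is at distance at least $20\sqrt2-4>\kappa$ from $y$. Its saving is at most $2\kappa^z+20^z-\phi_i(y)\le\sigma-\|y-y_i^*\|^z$.

So every saving is at most $\sigma$. It is at most $\sigma-1/25$ unless the center serves some $b_i$ and is within $1/5$ of $y_i^*$. Since $25\cdot1203c<0.05$, (12) implies that, for at least $0.95g$ values of $i$, the center of $\bar C$ nearest to $b_i$ is within $1/5$ of $y_i^*$.

*The information bound.* With probability at least $0.78$, both $X$ and $X'$ are typical and the output of Lemma IV.1 is approximate for both. The center nearest to $b_i$ is the same in the two instances. At least $0.9g$ values of $i$ then satisfy $\|\xi_{i,s_i}-\xi'_{i,s_i}\|\le3/5$, and hence $\langle\xi_{i,s_i},\xi'_{i,s_i}\rangle\ge0.82$. The $s_i$ are independent of $(X,X')$, so
$$\frac1{gM}\sum_{i,s}\mathbb E\langle\xi_{i,s},\xi'_{i,s}\rangle\ge0.78\,(0.9\cdot0.82-0.1)-0.22>\frac14.$$
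For each of the $gMd_0$ signs $X_e$, conditional independence and Pinsker's inequality give
$$\mathbb E[X_eX'_e]=\mathbb E\big[\mathbb E[X_e\mid\mathcal M]^2\big]\le2I(X_e;\mathcal M).$$
The signs are independent, so
$$I(X;\mathcal M)\ge\sum_eI(X_e;\mathcal M)\ge gMd_0/8=\Omega(kd/\varepsilon).$$
Applying Lemma IV.1 to the larger of the two information bounds proves (b). □
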